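# The cost of evaluating a smooth exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher's smooth exact penalty function requires a linear solve with the constraint Jacobian at each evaluation. The exact augmented Lagrangian of Di Pillo and Grippo needs no solve, but adds a variable for each of the $m$ constraints. We prove that no smooth exact penalty function avoids both costs. If such a function has $k$ auxiliary variables and a deterministic algorithm evaluates it with at most $q$ Jacobian products, then $k+q\ge m$. For every $k$, this bound is attained to within seven products. For large problems with Jacobian condition number $\kappa$, the worst-case cost of an evaluation at distance $\epsilon$ from the solution is at least of order $(1-k/m)\,\kappa\log(1/\epsilon)$. The bounds apply to values and to gradients. Conversely, for general nonlinear constraints, we truncate the solve in Fletcher's function after $O(\kappa\log(1/\epsilon))$ products in such a way that the computed function is itself smooth and exact. Unconstrained solvers can then be applied to it without modification.

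## 1. Introduction

We study the cost of replacing the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{NP}
$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, by one smooth unconstrained problem. Let $g=\nabla f$, let $A=\nabla c$ be the $n$-by-$m$ transposed Jacobian, and let $L(x,y)=f(x)-c(x)^Ty$. The penalty function of Fletcher (1970), in the form used by Estrin et al. (2019a), is

$$
\phi_{\sigma,\rho}(x)=L(x,y_\sigma(x))+\tfrac12\rho\|c(x)\|^2,
\qquad A^TA\,y_\sigma=A^Tg-\sigma c. \tag{1.1}
$$

Because of this linear system, the function has been regarded as too expensive (Nocedal and Wright, 2006, p. 436). Estrin et al. replied that it costs no more than a step of sequential quadratic programming, and gave an implementation that accesses $A$ only through products. A more basic question remains. Could a better formula remove the solve, or must every smooth exact penalty function pay for it?

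One way to avoid the solve is known: Di Pillo and Grippo (1979) treat the multipliers as $m$ additional variables. We show that this is essentially the only way. Consider any smooth exact penalty function with $k$ auxiliary variables. Let $q(\epsilon)$ be the worst-case number of Jacobian products needed for one evaluation at distance at least $\epsilon$ from the solution. Our results are as follows.

1. As $\epsilon\to0$, we have $q(\epsilon)\ge m-k$ (Theorem 3), and $m-k+7$ products suffice (Proposition 6). The functions of Fletcher and of Di Pillo and Grippo are thus the two ends of an optimal tradeoff.
2. If $m$ is large and $k/m$ is bounded away from one, then $q(\epsilon)=\Omega(\kappa\log(1/\epsilon))$ for small $\epsilon$, where $\kappa$ bounds the condition number of $A$ (Theorem 5). This is the cost of an iterative linear solve.
3. A truncated version of (1.1) attains that order while remaining smooth and exact (Theorem 7). This answers the concern of Estrin et al. (2019a, §9–10) that inexact solves make the function noisy and void the convergence guarantees of standard solvers.

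### 1.1. Related work on penalty functions and their cost

The quadratic penalty is cheap and smooth but inexact, and the norm penalty $f+\rho\|c\|$ is cheap and exact but nonsmooth. Bertsekas (1975) characterized exactness for penalties that are functions of the constraint values. His analysis does not cover formulas that involve derivatives or additional variables.

The known primal constructions for general constraints that are both smooth and exact all contain a solve or a projection. They include Fletcher's function and its extensions (Estrin et al., 2019b; Goyens et al., 2024), constraint dissolving functions (Xiao et al., 2024, 2025), and the forward-backward envelope (Stella et al., 2017). Huyer and Neumaier (2003) use one auxiliary variable and no solve, but their function is not smooth at the solution, and Dolgopolik (2016) reduces it to a nonsmooth penalty. We know of no earlier lower bound on the evaluation cost of general smooth exact penalty functions.

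Lower bounds for *solving* linear systems and linearly constrained problems are well developed (Nemirovsky, 1992; Braverman et al., 2020; Ouyang and Xu, 2021; Dereziński et al., 2026). They do not settle our question. An evaluation is not asked to solve anything, and its auxiliary variables may already contain the answer. We therefore need to show that an algorithm fails with probability so close to one that it fails for all values of those variables at once.

Several of our tools are borrowed. The reduction of adaptive algorithms to block Krylov spaces is due to Chewi et al. (2023), and we prove a simple version by revealing a random rotation gradually, as in Lu (2021). Our choice of spectrum comes from the potential-theoretic analysis of Krylov methods (Driscoll et al., 1998). Products of primal and adjoint residuals are familiar from error estimates for functionals (Pierce and Giles, 2000).

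Inexact solves are usually handled by adapting the solver (Heinkenschloss and Vicente, 2001; Kouri et al., 2014). We instead adapt the function, using smooth cutoffs in the manner of Whitney's extension construction.

### 1.2. Outline

Section 2 defines penalty schemes and their cost. We prove the lower bounds in section 3 and construct functions that attain them in section 4. Section 5 discusses the scope of the results. The main probability estimate is proved in the appendix.

## 2. Penalty schemes for equality constraints

For the lower bounds it suffices to consider the projection problems

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \tfrac12\|x\|^2+g_0^Tx\quad\text{subject to}\quad A^Tx=b. \tag{QP}
$$

Here $\|g_0\|,\|b\|\le1$, and the $m$ singular values of $A$ lie in $[1,\kappa]$. The numbers $n\ge m$ and $\kappa>1$ are fixed and known. Each instance has a unique solution $x^*$, with $\|x^*\|<2$, and an optimal value $f^*$.

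A *penalty scheme with $k$ auxiliary variables* assigns to each instance a continuously differentiable function $\Phi(x,u)$ on $Z=\{\|x\|\le2\}\times\mathbb R^k$. We assume the following for some $\Lambda\ge1$ that does not depend on the instance.

**(A1)** Smoothness: there is $u^*$ with $\|u^*\|\le\Lambda$ such that $\|\nabla\Phi(x,u)\|\le\Lambda\|(x-x^*,u-u^*)\|$ on $Z$.

**(A2)** Exactness, in one of two senses:

- **(A2a)** $\Phi(x^*,u^*)=f^*$ and $\Phi\ge f^*$ on $Z$; or
- **(A2b)** $\|x-x^*\|\le\Lambda\|\nabla\Phi(x,u)\|$ on $Z$.

Assumption (A1) holds if $\nabla\Phi$ is $\Lambda$-Lipschitz and vanishes at $(x^*,u^*)$. Assumption (A2a) is exactness of the optimal value. Assumption (A2b) says that a small gradient certifies an approximate solution, and it imposes no normalization on the values of $\Phi$. Fletcher's function satisfies all of these conditions, because $\phi_{1,0}(x)=f^*+\frac12\|x-x^*\|^2$ on (QP).

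Under (A2a), an *evaluation* means computing $\Phi(x,u)$. Under (A2b), it means computing $\nabla\Phi(x,u)$, and we assume $n\ge2m$. The lower bounds hold in each case separately.

The evaluation algorithm receives $g_0$, $b$, $x$ and $u$. It learns about $A$ only through products $Av$ and $A^Tw$. Each product is chosen as a Borel function of the input and the earlier answers. All other computation is free, and nothing is retained between evaluations. An evaluation of $c$ at any point costs one product, so the model includes formulas that use higher derivatives, several points, or inner iterations.

**Definition (Evaluation cost).** The cost $q(\epsilon)$ is the supremum of the number of products used, over all instances and all $(x,u)\in Z$ with $\|x-x^*\|\ge\epsilon$.

### 2.1. Notation

Norms are Euclidean norms and the induced operator norms. We write $\chi_\nu$ for the length of a standard Gaussian vector in $\mathbb R^\nu$.

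A *procedure* receives two vectors $h,h'\in\mathbb R^m$ and adaptively forms products with an unknown $m$-by-$m$ matrix $S$ and its transpose. Let $V$ and $V'$ be the spans of the vectors that it multiplies by $S$ and $S^T$, respectively. Its *residuals* are

$$
r=\operatorname{dist}(h,SV),\qquad r'=\operatorname{dist}(h',S^TV').
$$

## 3. Lower bounds

### 3.1. What an evaluation must compute

We first show that an evaluation near the solution must solve a pair of linear systems approximately. The auxiliary variables only multiply the number of attempts.

**Lemma 1.** *Suppose that (A1) and (A2) hold, $0<t\le1$, $0<\epsilon\le1/(4\kappa)$, and $q(\epsilon)\le q<m$. There is a family of at most $(\Lambda/\epsilon)^k$ procedures, each using at most $q$ products, with the following property. If the singular values of $S$ lie in $[1+t,\kappa-t]$ and $\|h\|,\|h'\|\in[\frac14,1]$, then some procedure in the family achieves*

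$$
rr'\le12\kappa^3\Lambda^2\epsilon/t. \tag{3.1}
$$

*Proof.* Put $\beta=4\kappa\epsilon\le1$ and consider the instance

$$
A=\begin{bmatrix}S\\0\end{bmatrix},\qquad g_0=\begin{bmatrix}h\\0\end{bmatrix},\qquad b=\beta h'.
$$

With $y=S^{-1}h$ and $y'=S^{-T}h'$, we have

$$
x^*=(\beta y',0),\qquad \epsilon\le\|x^*\|\le\beta,\qquad f^*=\beta\,h'^TS^{-1}h+\tfrac12\|x^*\|^2.
$$

Fix a $\beta$-net of the ball of radius $\Lambda$ in $\mathbb R^k$, with at most $(3\Lambda/\beta)^k\le(\Lambda/\epsilon)^k$ points. Each net point $u$ defines a procedure: run the evaluation algorithm at $(0,u)$, and stop after at most $q$ products.

Choose $u$ within $\beta$ of $u^*$. This evaluation finishes within $q$ products. By (A1),

$$
\|\nabla\Phi(0,u)\|\le\sqrt2\Lambda\beta,\qquad \Phi(0,u)\le\Phi(x^*,u^*)+\Lambda\beta^2. \tag{3.2}
$$

Let $d=\operatorname{dist}(y,V)$ and $d'=\operatorname{dist}(y',V')$. Since $r\le\kappa d$ and $r'\le\kappa d'$, it suffices to prove $dd'\le3\Lambda^2\beta/t$. We may assume $dd'>0$. Choose unit vectors $w\perp V$ and $w'\perp V'$ with $w^Ty=d$ and $w'^Ty'=d'$.

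*Case (A2a).* Replace $S$ by $\widetilde S=S-t\,w'w^T$. The new instance is admissible and gives the same answer to every product formed. Hence the algorithm returns the same value. By (A2a) and (3.2), the new optimal value satisfies $\widetilde f^*\le\Phi(0,u)\le f^*+\Lambda\beta^2$. The Sherman–Morrison formula gives

$$
h'^T\widetilde S^{-1}h-h'^TS^{-1}h=\frac{t\,dd'}{1-t\,w^TS^{-1}w'}\ge\tfrac12t\,dd'.
$$

Therefore $\frac12\beta t\,dd'-\frac12\beta^2\le\Lambda\beta^2$, and $dd'\le3\Lambda\beta/t$.

*Case (A2b).* Because $n-m>q$, some unit vector $\xi\in\mathbb R^{n-m}$ is orthogonal to the lower blocks of all vectors multiplied by $A^T$. Replace $A$ by

$$
\widetilde A=\begin{bmatrix}S\\ t\,\xi w^T\end{bmatrix}.
$$

This instance is again admissible and gives the same answers, so the algorithm returns the same gradient. By (A2b) and (3.2), the new solution satisfies $\|\widetilde x\|\le\sqrt2\Lambda^2\beta$. Optimality gives $\widetilde x+g_0\in\operatorname{range}(\widetilde A)$, so

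$$
\|\widetilde x\|^2\ge\min_v\left\{\|S(y-v)\|^2+t^2(w^Tv)^2\right\}
\ge t^2\min_v\left\{(d-w^Tv)^2+(w^Tv)^2\right\}=\tfrac12t^2d^2.
$$

Thus $d\le2\Lambda^2\beta/t$. Since $d'\le\|y'\|\le1$, the claim follows. ∎

### 3.2. Variables against products

**Lemma 2.** *Let $S$ have independent standard normal entries, let $h=h'$ be a fixed unit vector, and let $0<s<m-q$. There is a constant $C$ such that every procedure using at most $q$ products satisfies*

$$
\Pr\left(rr'\le\zeta,\ \|S\|\le\kappa\right)\le C\zeta^s\qquad\text{for all }\zeta>0.
$$

*Proof.* After discarding redundant products and orthonormalizing, we may assume that the vectors multiplied by $S$ are orthonormal, and likewise for $S^T$.

If the $j$th product is $Sv$, let $X_j$ be the distance from $Sv$ to the span of $h$ and the earlier products with $S$. Define $X_j$ symmetrically for a product with $S^T$, and put $X_j=1$ if no $j$th product is formed. If $v_1,\dots,v_l$ are the vectors multiplied by $S$, the corresponding $X_j$ have product

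$$
\operatorname{vol}(h,Sv_1,\dots,Sv_l)=r\operatorname{vol}(Sv_1,\dots,Sv_l)\le r\|S\|^l.
$$

The same holds for $S^T$. Hence $\prod_jX_j\le\kappa^qrr'$ whenever $\|S\|\le\kappa$.

Conditionally on the earlier answers, the block of $S$ orthogonal to all earlier queries is still standard Gaussian. For a product $Sv$, let $W$ be the orthogonal complement of $h$, the earlier products with $S$, and the earlier vectors multiplied by $S^T$. Then $\dim W\ge m-q$. The projection of $Sv$ onto $W$ is conditionally standard Gaussian, and its length is at most $X_j$. Products with $S^T$ are symmetric. Therefore

$$
\mathbb E\left[X_j^{-s}\mid\text{past}\right]\le C_0:=\max\{1,\mathbb E\chi_{m-q}^{-s}\}<\infty.
$$

It follows that $\mathbb E\prod_jX_j^{-s}\le C_0^q$. Markov's inequality gives the result with $C=C_0^q\kappa^{qs}$. ∎

**Theorem 3 (Tradeoff between variables and products).** *Every penalty scheme that satisfies (A1) and (A2) has*

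$$
q(\epsilon)\ge m-k\qquad\text{for all sufficiently small }\epsilon>0.
$$

*Proof.* Otherwise $k<m$, and $q(\epsilon)\le q:=m-k-1$ for arbitrarily small $\epsilon$. Put $t=\min\{1,(\kappa-1)/3\}$. A Gaussian matrix has all its singular values in $[1+t,\kappa-t]$ with some probability $p_0>0$. On this event, one of the procedures of Lemma 1 achieves (3.1). Lemma 2 with $s=k+\frac12$ and a union bound give

$$
p_0\le(\Lambda/\epsilon)^k\,C\,(12\kappa^3\Lambda^2\epsilon/t)^{k+1/2}.
$$

The right-hand side tends to zero with $\epsilon$, a contradiction. ∎

The theorem holds for every $\kappa>1$ and every finite $\Lambda$, even if $\Lambda$ depends on the dimensions. In particular, evaluating a primal smooth exact penalty function takes, in the worst case, as many products as forming the Jacobian.

### 3.3. Large problems

When $m$ is very large, the relevant question is how the cost grows with the conditioning and the accuracy. The answer rests on the following estimate, which is proved in the appendix.

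**Lemma 4.** *Let $\kappa_0\ge2$, $\theta=(\kappa_0-1)/(\kappa_0+1)$, $0<\eta\le\frac12$, and $m\ge180\,\eta^{-2}(q+1)^3\log_2\kappa_0$. There is a random triple $(S,h,h')$ with these properties. The singular values of $S$ lie in $[1,\kappa_0]$. With probability at least $\frac12$, both $\|h\|$ and $\|h'\|$ lie in $[\frac14,1]$. Every procedure using at most $q$ products satisfies*

$$
\Pr(rr'\le\zeta)\le\left(240\,\zeta\,\theta^{-q}\right)^{(1-\eta)m}\qquad\text{for all }\zeta>0. \tag{3.3}
$$

The factor $\theta^q$ is the familiar Chebyshev rate. The point of (3.3) is its exponent, which is nearly the full dimension. By a union bound, $N$ bits of advice about the system, however chosen, improve this rate by at most about $N/m$ binary digits.

**Theorem 5 (Cost for large problems).** *Let $\kappa\ge3$, $0<\epsilon<1$, $0<\eta\le\frac12$, and $m\ge180\,\eta^{-2}(\kappa\ln(1/\epsilon))^3\log_2\kappa$. Every penalty scheme that satisfies (A1) and (A2) has*

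$$
q(\epsilon)\ge\frac{\kappa-2}{2}\left[\left(1-\frac km-\eta\right)\ln\frac1\epsilon-4\ln(9\kappa\Lambda)\right]. \tag{3.4}
$$

*Proof.* Suppose that $q=q(\epsilon)$ is less than the right-hand side, which is then positive. It follows that $k<(1-\eta)m$, that $\epsilon\le1/(4\kappa)$, and that $q+1\le\kappa\ln(1/\epsilon)\le m$.

Apply Lemma 4 with $\kappa_0=\kappa-1$, and multiply $S$ by $1+1/\kappa$. Scaling does not affect the residuals that can be achieved, and the singular values now lie in $[1+1/\kappa,\kappa-1/\kappa]$. Lemma 1 with $t=1/\kappa$ and a union bound give

$$
\tfrac12\le(\Lambda/\epsilon)^k\left(2880\,\kappa^4\Lambda^2\epsilon\,\theta^{-q}\right)^{(1-\eta)m}.
$$

Take logarithms and divide by $(1-\eta)m$. Because $k/((1-\eta)m)\le\min\{1,k/m+\eta\}$, we obtain

$$
q\ln\frac1\theta\ge\left(1-\frac km-\eta\right)\ln\frac1\epsilon-\ln(5760\,\kappa^4\Lambda^3).
$$

Now $\ln(1/\theta)\le2/(\kappa-2)$ and $5760\,\kappa^4\Lambda^3\le(9\kappa\Lambda)^4$. Thus (3.4) holds, a contradiction. ∎

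Suppose, for example, that $k\le0.99m$. For $\epsilon$ below a fixed negative power of $9\kappa\Lambda$ and for large $m$, the cost is $\Omega(\kappa\log(1/\epsilon))$. Turning all but one percent of the multipliers into variables can save only a constant factor.

## 4. Attaining the bounds

### 4.1. Keeping some multipliers as variables

Consider the exact augmented Lagrangian of Di Pillo and Grippo (1979) in the form

$$
\Psi(x,y)=L(x,y)+\tfrac12\rho\|c\|^2+\|A^T(g-Ay)\|^2.
$$

Partition $A=[A_1\ A_2]$, where $A_1$ has $k$ columns. Keep $k$ multipliers as variables and eliminate the others by least squares:

$$
\Phi(x,u)=\Psi\big(x,(u,v(x,u))\big),\qquad v(x,u)=A_2^\dagger(g-A_1u). \tag{4.1}
$$

**Proposition 6.** *For $0\le k\le m$ and $\rho=2$, the scheme (4.1) satisfies (A1), (A2a) and (A2b), with $\Lambda$ polynomial in $\kappa$. Its value and gradient together cost at most $m-k+7$ products.*

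*Proof.* Let $y^*=(u^*,v^*)$ be the multiplier of (QP), so that $\|y^*\|\le3$. Let $P$ be the orthogonal projector onto $\operatorname{range}(A)$. For increments $p$ and $w$, put $s=Pp-Aw$. Then

$$
\begin{aligned}
\Psi(x^*+p,y^*+w)-f^*
&=\tfrac12\|p\|^2-w^TA^Tp+\|A^Tp\|^2+\|A^Ts\|^2\\
&\ge\tfrac12\|p\|^2+s^TPp+\|s\|^2\ \ge\ \tfrac16\left(\|p\|^2+\|s\|^2\right).
\end{aligned}
$$

Since $\|w\|\le\|p\|+\|s\|$, the quadratic $\Psi$ is strongly convex with an absolute modulus. The map $v$ is affine, its linear part has norm at most $1+\kappa$, and $v(x^*,u^*)=v^*$. Thus $\Phi$ is strongly convex with the same modulus, has minimum $f^*$ at $(x^*,u^*)$, and has Hessian bounded by a polynomial in $\kappa$. This proves the three conditions.

Forming $A_2$ takes $m-k$ products. The value also needs $A_1u$, $A^Tx$ and $z=A^T(g-Ay)$. The gradient further needs $Ac$, $Az$, $A^T(Az)$, and one product with $A_1^T$ for the chain rule. ∎

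Formula (4.1) also applies to (NP). It restricts $\Psi$ to a graph that contains every KKT pair at which $A$ has full rank. If such a pair is a nondegenerate minimizer of $\Psi$, it therefore gives a nondegenerate minimizer of $\Phi$.

### 4.2. Truncating the linear solve

We now return to (NP). Theorem 3 shows that a fixed, small number of linear iterations must destroy smoothness or exactness. An ordinary stopping test makes the computed function discontinuous. We avoid both difficulties by blending successive iterates.

Let $X\subset\mathbb R^n$ be open, and suppose that:

**(B1)** the singular values of $A(x)$ lie in $[1,\kappa]$ on $X$, where $\kappa\ge2$;

**(B2)** $f,c\in C^4(X)$, and $c$ and all derivatives of $f$ and $c$ of orders one to four are bounded on $X$ by a constant $B\ge\max\{\kappa,\sigma\}$, where $\sigma\ge0$.

A fixed preconditioner can be absorbed into $c$. Write $M=A^TA$, $g_\sigma=g-Ay_\sigma$ and $Y_\sigma=\nabla y_\sigma$. The error measure

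$$
e(x)=\left(\|g_\sigma(x)\|^2+\|c(x)\|^2\right)^{1/2}
$$

vanishes exactly at the KKT points.

Let $R$ be the Chebyshev polynomial of degree $\ell=\lceil\kappa\rceil$ for $[1,\kappa^2]$, scaled so that $R(0)=1$. On that interval, $|R|\le2\left(\frac{\kappa-1}{\kappa+1}\right)^\ell\le\frac12$. Starting from zero, $j$ restarted cycles of Chebyshev iteration on the system in (1.1) produce

$$
y_j=(I-R(M)^j)\,y_\sigma
$$

at a cost of $O(\kappa j)$ products. Define

$$
\varphi_j=L(x,y_j)+\tfrac12\rho\|c\|^2,\qquad E_j=\|g-Ay_j\|^2+\|c\|^2,\qquad \tau_j=2^{-j/10}.
$$

Fix a smooth function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For an integer $J\ge1$, set

$$
\Phi=\varphi_J+\sum_{j\ge J}\omega(E_j/\tau_j^2)\,(\varphi_{j+1}-\varphi_j). \tag{4.2}
$$

> **Algorithm 1.** Evaluating the truncated penalty function
>
> 1. Run Chebyshev cycles $j=1,2,\dots$, forming $y_j$, $\varphi_j$ and $E_j$.
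> 2. Stop at the first $j\ge J$ for which $E_j>9\tau_j^2$.
> 3. Return $\varphi_J+\sum_{i=J}^{j-1}\omega(E_i/\tau_i^2)(\varphi_{i+1}-\varphi_i)$.

**Theorem 7 (Exactness after truncation).** *Assume (B1)–(B2), and let $\rho\ge1+2\sup_X\|Y_\sigma\|$. There is an absolute constant $C$ such that, with $J=\lceil C\ln B\rceil$, the function (4.2) is $C^3$ on $X$ and*

$$
\|D^i(\Phi-\phi_{\sigma,\rho})(x)\|\le\tfrac1{10}\min\{1,e(x)^2\},\qquad i=0,1,2,3, \tag{4.3a}
$$

$$
e(x)\le10\,\|\nabla\Phi(x)\|. \tag{4.3b}
$$

*Its stationary points in $X$ are exactly the KKT points of (NP). If $e(x)\ge\epsilon$, where $0<\epsilon\le1$, then Algorithm 1 returns $\Phi(x)$ after $O(\kappa\ln(B/\epsilon))$ products. The exact gradient costs the same order of products with first and second derivatives of the data.*

*Proof.* We prove (4.3a), (4.3b) and the cost bound in turn. The letter $K$ denotes quantities bounded by an absolute power of $B$.

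*Proof of (4.3a).* The polynomial $R$ is bounded by an absolute constant within distance $\ell^{-2}$ of $[1,\kappa^2]$ in the complex plane. On the boundary of this neighborhood, $\|(zI-M)^{-1}\|\le\ell^2$. Differentiating the Cauchy integral for $R(M)$ therefore bounds its first three derivatives by $K$. The function $y_\sigma$ and its first three derivatives are also bounded by $K$.

In a derivative of $R(M)^j$ of order at most three, all but at most three factors have norm at most $\frac12$. Hence, for $0\le i\le3$,

$$
\|D^i(y_j-y_\sigma)\|\le Kj^3\tau_j^{10},\qquad
\|D^i(\varphi_{j+1}-\varphi_j)\|\le Kj^3\tau_j^{10},\qquad
\|D^i\,\omega(E_j/\tau_j^2)\|\le K\tau_j^{-6}.
$$

For $C$ sufficiently large, the first bound implies

$$
\left|\sqrt{E_j}-e\right|\le\tau_j/2\qquad(j\ge J). \tag{4.4}
$$

Because $\varphi_j\to\phi_{\sigma,\rho}$, telescoping gives

$$
\phi_{\sigma,\rho}-\Phi=\sum_{j\ge J}\left[1-\omega(E_j/\tau_j^2)\right](\varphi_{j+1}-\varphi_j).
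$$

The $j$th term and its first three derivatives are bounded by $Kj^3\tau_j^4$. The series thus converges in $C^3$.

By (4.4), the $j$th term vanishes near $x$ if $e(x)<\tau_j/2$. Every remaining term has $\tau_j^2\le4\min\{1,e(x)^2\}$. The left-hand side of (4.3a) is therefore at most

$$
4K\min\{1,e(x)^2\}\sum_{j\ge J}j^3\tau_j^2,
$$

which gives (4.3a) for $C$ sufficiently large.

*Proof of (4.3b).* We quantify the argument of Estrin et al. (2019a, §3.3). Put

$$
G=\nabla\phi_{\sigma,\rho}=g_\sigma-Y_\sigma c+\rho Ac,\qquad K_0=\sup_X\|Y_\sigma\|.
$$

Since $A^Tg_\sigma=\sigma c$ and $\|c\|\le\|Ac\|$, we have $(Ac)^TG\ge(\rho-K_0)\|Ac\|^2$. Consequently,

$$
\|c\|\le\|Ac\|\le\frac{\|G\|}{\rho-K_0}\le\|G\|,\qquad
\|g_\sigma\|\le\left(1+\frac{\rho+K_0}{\rho-K_0}\right)\|G\|\le4\|G\|.
$$

Thus $e\le5\|G\|$. By (4.3a), $\|\nabla\Phi-G\|\le e/10$, and (4.3b) follows. In particular, stationary points of $\Phi$ are KKT points. Conversely, $G=0$ and $e=0$ at a KKT point, so $\nabla\Phi=0$ there.

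*Cost.* If the stopping test holds at index $j$, then $e>\frac52\tau_j$ by (4.4). Hence $E_i>4\tau_i^2$ for all $i\ge j$, and every omitted term in (4.2) is zero. Because the test is a strict inequality, the same finite formula represents $\Phi$ on a neighborhood of $x$.

By (4.4), the test holds once $j\ge J$ and $\tau_j<\epsilon/4$. This takes $O(\ln(B/\epsilon))$ cycles. Reverse-mode differentiation of the finite formula gives the gradient at a constant multiple of that cost (Griewank and Walther, 2008). ∎

By (4.3a), $\Phi$ and $\phi_{\sigma,\rho}$ have the same Hessian at every KKT point. They therefore have the same nondegenerate minimizers, and Newton's method on $\Phi$ converges quadratically near each of them. No modification of the solver is needed to accommodate the truncation.

At an exact KKT point, Algorithm 1 does not stop. In practice, the optimization can end as soon as $\sqrt{E_j}$ meets the desired tolerance, because $(x,y_j)$ is then an approximate KKT pair.

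**Corollary 8.** *For $\kappa\ge2$ and every $k$, there is a scheme on (QP) that satisfies (A1), (A2a) and (A2b) with $\Lambda=O(\kappa^2)$. Its values and gradients cost $q(\epsilon)=O(\kappa\ln(\kappa/\epsilon))$ for $0<\epsilon\le1$.*

*Proof.* Apply Theorem 7 on the open ball of radius $3$, with $\sigma=\rho=1$ and $B=4\kappa$. Here $y_\sigma=y^*$, so $Y_\sigma=0$ and

$$
e^2=\|x-x^*\|^2+\|c\|^2,\qquad \phi_{1,1}=f^*+\tfrac12e^2.
$$

The claims for $k=0$ follow from (4.3) and the cost bound. For $k>0$, add $\frac12\|u\|^2$. ∎

## 5. Discussion and concluding remarks

The linear solve in Fletcher's function is a cost of smooth exactness itself. For large $m$ and small $\epsilon$, Theorem 5 and Corollary 8 determine this cost as $\Theta(\kappa\log(1/\epsilon))$ products whenever $k/m$ is bounded away from one and $\Lambda$ is polynomial in $\kappa$. A different formula cannot improve the order, whereas a preconditioner can, by reducing $\kappa$. This supports the emphasis that Estrin et al. place on problems with good preconditioners.

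The lower bounds concern deterministic evaluation with a Jacobian that is available only as an operator. They do not apply to constraints with special known structure, such as orthogonality constraints. Nor do they cover methods that reuse a factorization or a warm start from an earlier point.

Two quantitative questions remain open. We do not know whether the factor $1-k/m$ in (3.4) can be attained. We also have not determined the cost at accuracies between the regimes of Theorems 3 and 5. Finally, our analysis assumes exact arithmetic, and Algorithm 1 has not been tested numerically.

## Appendix A. Technical details

### A.1. A polynomial inequality

Classical Krylov lower bounds use a spectrum on which a residual polynomial must be large *somewhere*. We need it to be large in *geometric mean*. We achieve this by placing the reciprocals of the squared eigenvalues at Chebyshev nodes.

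Let $\kappa_0$ and $\theta$ be as in Lemma 4, and put $a=\kappa_0^{-2}$ and $c_0=(1-a)/4$. For $i=1,\dots,T$, define

$$
\psi_i=\frac{(2i-1)\pi}{2T},\qquad t_i=\frac{1+a}2+2c_0\cos\psi_i,\qquad \lambda_i=t_i^{-1/2}\in[1,\kappa_0].
$$

**Lemma 9.** *If $P$ is a polynomial of degree at most $s<T$ and $P(0)=1$, then there is a set $I$ of $T-s$ indices such that*

$$
\prod_{i\in I}|P(\lambda_i)P(-\lambda_i)|\ge\left(\theta^Ta^s/2\right)^s.
$$

*Proof.* Write $P(\lambda)P(-\lambda)=\prod_{l=1}^s(1-z_l\lambda^2)$, with $z_l\in\mathbb C$ possibly zero. The product to be bounded is $\prod_l\prod_{i\in I}|t_i-z_l|/t_i$.

Let $\bar z_l$ be the point of $[a,1]$ nearest to $z_l$, so that $|t_i-z_l|\ge|t_i-\bar z_l|$. Write $\bar z_l=\frac{1+a}2+2c_0\cos\psi$ with $\psi\in[0,\pi]$. The formula for the monic Chebyshev polynomial gives

$$
\prod_{i=1}^T|t_i-\bar z_l|=2c_0^T|\cos T\psi|.
$$

Choose $j=j(l)$ with $|\psi-\psi_j|\le\pi/(2T)$. Then $|\cos T\psi|\ge(2T/\pi)|\psi-\psi_j|$ and $|t_j-\bar z_l|\le2c_0|\psi-\psi_j|$. Using continuity if $\psi=\psi_j$, we obtain

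$$
\prod_{i\ne j(l)}|t_i-\bar z_l|\ge(2T/\pi)\,c_0^{T-1}\ge c_0^T.
$$

Let $I$ be any set of $T-s$ indices that omits every $j(l)$. Each factor $|t_i-\bar z_l|$ is at most one, so $\prod_{i\in I}|t_i-z_l|\ge c_0^T$ for every $l$. Evaluating the monic Chebyshev polynomial at zero gives

$$
\prod_{i\in I}t_i\le a^{-s}\prod_{i=1}^Tt_i=a^{-s}c_0^T(\theta^{-T}+\theta^T)\le2a^{-s}c_0^T\theta^{-T}.
$$

Each $l$ therefore contributes at least $\theta^Ta^s/2$. ∎

### A.2. Proof of Lemma 4

*Parameters.* Set

$$
s=2q,\quad T=\left\lceil5\eta^{-1}(s+1)^2\log_2\kappa_0\right\rceil,\quad
d=\left\lfloor\frac m{2T}\right\rfloor,\quad N=2(T-s),\quad p=d-q-2.
$$

We have $s/T\le\eta/5$ and $T\le24\eta^{-1}(q+1)^2\log_2\kappa_0$. The assumption on $m$ then gives $2T(q+3)/m\le4\eta/5$. Hence $p\ge1$, $N\ge T$, and

$$
pN\ge m\left(1-\frac sT\right)\left(1-\frac{2T(q+3)}m\right)\ge(1-\eta)m. \tag{A.1}
$$

Since $\theta\ge\frac13$ and $\kappa_0\ge2$, we have $\theta a/2\ge\kappa_0^{-5}$. For $P$ and $I$ as in Lemma 9, the geometric mean of $|P|$ over the $N$ points $\pm\lambda_i$, $i\in I$, is thus at least

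$$
\left(\theta^Ta^s/2\right)^{s/N}\ge\theta^{s/2}\kappa_0^{-5s^2/N}\ge\tfrac12\theta^q. \tag{A.2}
$$

*The random instance.* Let $D$ be diagonal, with a block of $d$ entries equal to each of the $2T$ numbers $\pm\lambda_i$. Set any remaining diagonal entries to one. Let $Q$ be a Haar-distributed orthogonal matrix, and let $\alpha,\alpha'$ be standard Gaussian vectors, all independent. Define

$$
S=QDQ^T,\qquad h=\frac{Q\alpha}{2\sqrt m},\qquad h'=\frac{Q\alpha'}{2\sqrt m}.
$$

Chebyshev's inequality shows that both norms lie in $[\frac14,1]$ with probability at least $1-8/m\ge\frac12$. Since $S$ is symmetric, we may write all products as $Sv_1,\dots,Sv_q$, padding with zero vectors if necessary.

*Reduction to a block Krylov space.* We construct standard Gaussian vectors $\gamma_1,\dots,\gamma_q$, independent of each other and of $\alpha,\alpha'$, such that

$$
Q^Tv_j\in\mathcal K_j:=\operatorname{span}\{D^i\alpha,\ D^i\alpha',\ D^i\gamma_l:\ 0\le i<j,\ l\le j\}. \tag{A.3}
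$$

First reveal $\alpha$, $\alpha'$ and the action of $Q$ on $F_0=\operatorname{span}\{\alpha,\alpha'\}$. Before step $j$, the action of $Q$ is known on a subspace $F_{j-1}$, and the revealed data determine $v_j$. Conditionally on these data, $Q$ is a uniformly distributed isometry from $F_{j-1}^\perp$ to $(QF_{j-1})^\perp$.

Let $\bar v$ be the component of $v_j$ orthogonal to $QF_{j-1}$. If $\bar v\ne0$, then $Q^T\bar v/\|\bar v\|$ is uniform on the unit sphere of $F_{j-1}^\perp$. Multiply it by an independent $\chi$ variable with $\dim F_{j-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $F_{j-1}$. The result $\gamma_j$ is standard Gaussian and independent of the past. If $\bar v=0$, take a fresh Gaussian $\gamma_j$. In both cases,

$$
Q^Tv_j\in F_{j-1}+\operatorname{span}\{\gamma_j\}.
$$

Now reveal $\gamma_j$, then $Q^Tv_j$, and then the answer $Q(DQ^Tv_j)$. The conditional description of $Q$ persists with

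$$
F_j=F_{j-1}+\operatorname{span}\{Q^Tv_j,\ DQ^Tv_j\}.
$$

Induction gives (A.3) and $F_j\subset\mathcal K_j+D\mathcal K_j$.

*The residuals.* Take vectors in $h-SV$ and $h'-SV'$ of lengths $r$ and $r'$, and multiply them by $2\sqrt m\,Q^T$. By (A.3), the results have the form

$$
\begin{aligned}
z&=P_{11}(D)\alpha+P_{12}(D)\alpha'+\textstyle\sum_lU_l(D)\gamma_l,\\
z'&=P_{21}(D)\alpha+P_{22}(D)\alpha'+\textstyle\sum_lU'_l(D)\gamma_l.
\end{aligned}
$$

All polynomials here have degree at most $q$, and $(P_{ij}(0))$ is the identity matrix. Their coefficients may depend on all the random data. The determinant $P=P_{11}P_{22}-P_{12}P_{21}$ has degree at most $s$ and satisfies $P(0)=1$.

Restrict to the block of $d$ coordinates belonging to an eigenvalue $\lambda$, and project orthogonally to the restrictions of $\gamma_1,\dots,\gamma_q$. The projections of $\alpha$ and $\alpha'$ span a parallelogram of area $X_\lambda X'_\lambda$, where $X_\lambda\sim\chi_{d-q}$ and $X'_\lambda\sim\chi_{d-q-1}$. These variables are all independent, also across blocks.

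The projections of $z$ and $z'$ span a parallelogram of area $|P(\lambda)|X_\lambda X'_\lambda$. Area is at most the product of the side lengths, so the Cauchy–Schwarz inequality gives

$$
\sum_\lambda|P(\lambda)|X_\lambda X'_\lambda\le\|z\|\,\|z'\|=4m\,rr'.
$$

Suppose that $rr'\le\zeta$. By (A.2) and the arithmetic-geometric mean inequality, some set $I$ of $T-s$ indices satisfies

$$
\prod_{\lambda=\pm\lambda_i,\ i\in I}X_\lambda X'_\lambda\le\left(\frac{8m\zeta\theta^{-q}}N\right)^N. \tag{A.4}
$$

This event no longer involves the polynomials.

*The probability bound.* Put $\nu=p+1=d-q-1\ge2$. Each variable in (A.4) stochastically dominates $\chi_\nu$. Stirling's lower bound for $\Gamma(\nu/2)$ gives

$$
\mathbb E\chi_\nu^{-p}=\frac{2^{-p/2}\sqrt\pi}{\Gamma(\nu/2)}\le\nu^{-p/2}\mathrm e^{\nu/2}\le\left(\frac{\mathrm e}{\sqrt\nu}\right)^p.
$$

By (A.1), $N\nu\ge m/2$. For a fixed $I$, Markov's inequality therefore bounds the probability of (A.4) by

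$$
\left(\frac{8\mathrm e^2m\,\zeta\theta^{-q}}{N\nu}\right)^{pN}\le\left(120\,\zeta\theta^{-q}\right)^{pN}.
$$

There are at most $2^T\le2^{pN}$ choices of $I$, so $\Pr(rr'\le\zeta)\le(240\,\zeta\theta^{-q})^{pN}$. If the base is at most one, (A.1) gives (3.3). Otherwise (3.3) is trivial. ∎
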